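# A Short Proof of the Worst Case Guarantee for a Common Base of a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

A group of $n$ agents with nonnegative additive utilities must agree on one base of a matroid. [Gourvès *et al.*, 2013] proved that their algorithm THRESHOLD gives each agent $i$ at least a fraction $W_n(\alpha_i)$ of her optimum, where $\alpha_i$ is the relative value of her best element. We give a short, self-contained proof of this theorem, for the same algorithm and the same functions $W_n$. The three formulas that define $W_n$ on an interval are read as three linear inequalities, all valid on the whole interval. They imply that an agent's threshold never decreases while she waits. As a by-product, a different algorithm guarantees a fraction $U_n\ge W_n$, which is strictly larger on infinitely many intervals when $n\ge3$.

## 1 Introduction

[Demko and Hill, 1988] asked how much utility can be promised to each of $n$ agents who share indivisible goods. Suppose that utilities are additive, that everyone values the whole set at 1, and that no good is worth more than $\alpha$ to anyone. They showed that everyone can receive $V_n(\alpha)$, where $V_n$ is a nonincreasing function introduced in [Hill, 1987]. [Markakis and Psomas, 2011] obtained $V_n(\alpha_i)$ for each agent $i$ in polynomial time, where $\alpha_i$ is her own largest value for a good.

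[Gourvès *et al.*, 2013] replaced allocations by the bases of an arbitrary matroid, and $V_n$ by a larger function $W_n$ which is not monotone. Their main theorem states that the algorithm THRESHOLD secures $W_n(\alpha_i)$ for every agent. The proof is an induction on $n$ with five subcases. These depend on how many elements the agent requests and on which piece of $W_n$ or $W_{n-1}$ applies. The renormalized value of $\alpha_i$ is bounded by rational functions, and every subcase ends with an inequality that the reader is asked to check.

We prove the same theorem by estimating one quantity from both sides. Consider a round with $m$ agents, and an agent who is not served in it. Let $x$ be the value of her best element and $t$ her threshold. Let $t'$ and $R'$ be her threshold and her optimum in the next round. When $t>0$, we find an integer $p$ such that

$$t+(m-2)\max\{px,\tfrac{p+1}{p}t\}\ \le\ R'\ \le\ t'+(m-2)\max\{px,\tfrac{p+1}{p}t'\}.$$

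Hence $t\le t'$, and the theorem follows. The simplification comes from the fact that $W_n$ is concave on each of its defining intervals. All three of its formulas therefore bound $t$ at once, and we never have to ask which one applies. Apart from textbook facts on matroids, everything is proved from the definition of $W_n$.

Section 2 reviews earlier work and says what we take from it. Sections 3 and 4 fix the notation for matroids and for the model. Section 5 contains the proof. Section 6 gives the improved bound $U_n$, which the proof does not use.

## 2 Related work

The model, the functions $W_n$, the algorithm and Theorem 1 are due to [Gourvès *et al.*, 2013]. A journal version appeared as [Gourvès *et al.*, 2015]; our comparisons refer to the conference text. Like these authors, and like [Markakis and Psomas, 2011], we compare two consecutive rounds. We also keep their estimate of the last element that an agent requests, which is (4) below. Our Lemma 1 is the part of their matroid lemma that we need.

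For bads, [Li *et al.*, 2024] computed the exact worst case minimax share as a function of the largest cost. [Li *et al.*, 2026] showed that all agents can obtain these shares together, and list the corresponding question for goods as open. Their proof also compares successive thresholds on the original scale. It bounds the share by a family of two-branch functions, valid for every value of an integer index, so that the index can be chosen from the previous round. Lemma 2 is the same device for goods. In substance, it writes $V_n$ as an upper envelope and says that $W_n\ge V_n$.

Section 6 uses two standard tools: a discrete form of the moving knife of [Dubins and Spanier, 1961], and the reduction to a common ranking of [Bouveret and Lemaître, 2016]. Maximin shares in the matroid model are studied in [Gourvès and Monnot, 2019].

## 3 Matroids

The facts recalled here can be found in [Oxley, 1992]. A *matroid* $\mathcal M=(X,\mathcal F)$ is a finite set $X$ with a nonempty family $\mathcal F$ of *independent* subsets, closed under taking subsets. It satisfies the *augmentation axiom*: if $F,G\in\mathcal F$ and $|F|<|G|$, then $F\cup\{e\}\in\mathcal F$ for some $e\in G\setminus F$. The maximal independent sets, called *bases*, have equal size.

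For $F\in\mathcal F$, the sets $E\subseteq X\setminus F$ with $E\cup F\in\mathcal F$ form a matroid, the *contraction* $\mathcal M/F$.

Given weights $u:X\to\mathbb R_{\ge0}$, write $u(E)=\sum_{e\in E}u(e)$. The algorithm GREEDY$(\mathcal M,u)$ scans $X$ from heaviest to lightest and keeps each element that preserves independence. It returns a base of maximum weight, listed by nonincreasing weight. The first element of the list is a heaviest $e$ with $\{e\}\in\mathcal F$.

**Lemma 1** *Let $G$ be a base listed by nonincreasing weight, and let $S$ be a prefix of $G$. If $F\in\mathcal F$ and $|F|\le|S|$, then $\mathcal M/F$ has a base of weight at least $u(G)-u(S)$.*

**Proof.** Augment $F$ to a base $F\cup E$ with $E\subseteq G\setminus F$. Then $E$ is a base of $\mathcal M/F$. The set $G\setminus E$ has $|F|\le|S|$ elements, so it weighs at most $u(S)$. □

## 4 The model

An instance consists of a matroid $\mathcal M=(X,\mathcal F)$, agents $N=\{1,\dots,n\}$, and utilities $u_i:X\to\mathbb R_{\ge0}$. Let $B_i^*$ be a base that maximizes $u_i$, and let

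$$\alpha_i=\max_{\{e\}\in\mathcal F}u_i(e)\,/\,u_i(B_i^*),$$

with $\alpha_i=0$ if $u_i(B_i^*)=0$. We seek a single base that gives each agent $i$ a fraction of $u_i(B_i^*)$ depending only on $n$ and $\alpha_i$. Statements about running time assume that independence can be tested in polynomial time.

To recover the allocation of goods, let $X$ be the set of pairs (good, recipient), and call a set independent if no good occurs in it twice. An agent has utility 0 for the pairs of other recipients.

## 5 Technical results

We first recall the functions $W_n$.

**Definition 1** *[Gourvès et al., 2013] Let $W_1=1$ on $[0,1]$. For $n\ge2$, let $W_n(0)=1/n$ and $W_n=0$ on $[\frac1{n-1},1]$. The rest of $[0,1]$ is partitioned into the intervals $I_{(n,p)}=[z_0,z_3)$, for integers $p\ge1$, with subdivision points*

$$z_0=\frac1{(p+1)n-1},\quad z_1=\frac{p^2}{np^3-p^2+p+n-2},\quad z_2=\frac{p+1}{p((p+1)n-1)},\quad z_3=\frac1{pn-1}.$$

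*With $K=(p+1)(n-1)-1$ and $D=np^2-p-n+2$,*

$$W_n(x)=\begin{cases}f_3(x)=p(x+p-1)/D, & z_0\le x<z_1,\\ f_2(x)=p(1-px)/K, & z_1\le x<z_2,\\ f_1(x)=1-p(n-1)x, & z_2\le x<z_3.\end{cases}$$

Note that $K=p+(n-2)(p+1)$, that $D=(p-1)K+p^2$, and that the denominator of $z_1$ is $pD+K$. We write $h_p=\frac{p}{(p+1)n-1}$.

**Property 1** *If $n\ge2$ and $x\in I_{(n,p)}$, then*

$$\min\{h_p,f_1(x)\}\ \le\ W_n(x)\ =\ \min\{f_1(x),f_2(x),f_3(x)\}.$$

**Proof.** Substitution gives $f_3(z_0)=f_2(z_2)=f_1(z_2)=h_p$. The equation $f_2(x)=f_3(x)$ reduces to $p^2=(pD+K)x$, that is, to $x=z_1$. So $W_n$ is continuous on $I_{(n,p)}$. Its successive slopes $p/D$, $-p^2/K$ and $-p(n-1)$ are nonincreasing, because $K\ge p$. Thus $W_n$ is concave on $I_{(n,p)}$. It is therefore the minimum of its three pieces, and it is at least $h_p$ on $[z_0,z_2]$. On $[z_2,z_3)$ it equals $f_1$. □

In particular $0\le W_n\le1$. For an integer $q\ge1$, define

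$$c_q(x,t)=\max\{qx,\ \tfrac{q+1}{q}\,t\}.$$

The next two lemmas give the two estimates announced in the introduction. Both are invariant under scaling, so we take $R=1$ in their proofs.

**Lemma 2** *Let $n\ge1$, $0<x\le R$ and $t=R\,W_n(x/R)$. For every integer $q\ge1$,*

$$R\ \le\ t+(n-1)\,c_q(x,t).$$

**Proof.** This is clear if $n=1$ or $(n-1)x\ge1$, so let $x\in I_{(n,p)}$. Since $t+(n-1)\frac{q+1}{q}t=t/h_q$, the claim is that

$$t\ \ge\ g_q:=\min\{h_q,\ 1-q(n-1)x\}.$$

Property 1 gives $t\ge g_p$, so it suffices to show that $g_q\le g_p$. The first term of $g_q$ increases with $q$ and the second decreases. Moreover, $x<z_3$ and $x\ge z_0$ mean, respectively,

$$h_{p-1}<1-p(n-1)x\qquad\text{and}\qquad 1-(p+1)(n-1)x\le h_p.$$

Hence both terms of $g_p$ are at least $h_q$ if $q<p$, and at least $1-q(n-1)x$ if $q>p$. □

**Lemma 3** *Let $n\ge2$, $R>0$, $x/R\in I_{(n,p)}$ and $t=R\,W_n(x/R)$. Let $x=a_1\ge\dots\ge a_s\ge0$ have sum $\sigma$, and suppose that $\sigma-a_s<t$. Then*

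$$R-\sigma\ \ge\ t+(n-2)\,c_p(x,t).$$

**Proof.** Put $\mu=t+(n-2)\frac{p+1}{p}t$, so that $Kt/p=\mu$ and $Dt/p=(p-1)\mu+pt$. By Property 1, $t$ is at most each of $f_1(x)$, $f_2(x)$ and $f_3(x)$. These three inequalities read

$$t+(n-2)px\le1-px,\tag{1}$$

$$\mu\le1-px,\tag{2}$$

$$t\le x+(p-1)(1-\mu-t).\tag{3}$$

If $\sigma\le px$, then (1) and (2) give the claim. Otherwise $s>p$, and so

$$pa_s\ \le\ x+(p-1)a_s\ \le\ \sigma-a_s\ <\ t.\tag{4}$$

Comparing (4) with (3) gives $p>1$ and $a_s<1-\mu-t$. Hence $\sigma<t+a_s<1-\mu$. Also by (4), $px<\sigma<t+a_s<\frac{p+1}{p}t$. So $c_p(x,t)=\frac{p+1}{p}t$, and the right-hand side of the claim is $\mu$. □

We now state the algorithm. Ties are broken arbitrarily.

> **Algorithm 1** THRESHOLD [Gourvès *et al.*, 2013]
>
> Start with $B=\emptyset$ and all agents waiting. For $m=n,n-1,\dots,1$, perform the following round.
>
> 1. Each of the $m$ waiting agents $i$ computes $G_i=$ GREEDY$(\mathcal M/B,u_i)$. Let $R_i=u_i(G_i)$.
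> 2. If $R_i=0$, her threshold is $t_i=0$. Otherwise it is $t_i=R_i\,W_m(x_i/R_i)$, where $x_i$ is her utility for the first element of $G_i$.
> 3. She requests the shortest prefix $S_i$ of $G_i$ with $u_i(S_i)\ge t_i$. If $m=1$, she requests all of $G_i$.
> 4. An agent $i$ with smallest $|S_i|$ is served: set $B_i=S_i$, add $B_i$ to $B$, and remove $i$ from the waiting agents.
>
> Return $B$.

The original is written recursively and divides the utilities by $R_i$ in every call. Multiplying the threshold by $R_i$ instead yields the same requests. In the last round $t_i=R_i$. As in the original analysis, the last agent takes her whole greedy base, including elements of utility 0, so the output is a base. The algorithm calls GREEDY $O(n^2)$ times and runs in polynomial time.

**Example 1** *Take seven elements, with every subset independent, and three agents who all value them at $4,4,3,3,3,3,3$. In the first round $p=2$ and $t=23\,W_3(4/23)=6$. One agent takes both elements of value 4. This leaves $15=6+c_2(4,6)$, so Lemma 3 holds with equality. In the second round $t'=15\,W_2(1/5)=6$, and Lemma 2 holds with equality for $q=2$. The three agents are served sets of value 8, 6 and 9.*

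**Theorem 1** *[Gourvès et al., 2013] For every matroid and any $n\ge1$ agents with nonnegative additive utilities, THRESHOLD returns a base $B$, the disjoint union of $B_1,\dots,B_n$, such that*

$$u_i(B)\ \ge\ u_i(B_i)\ \ge\ W_n(\alpha_i)\,u_i(B_i^*)\qquad\text{for all } i\in N.$$

**Proof.** The first threshold of agent $i$ is $W_n(\alpha_i)u_i(B_i^*)$, and $u_i(B_i)$ is at least her threshold in the round where she is served. It is therefore enough to show that her threshold does not decrease while she waits.

Consider a round with $m\ge2$ agents in which another agent is served. Write $R,x,t$ for the data of agent $i$ in this round and $R',x',t'$ for those in the next. We may assume $t>0$, so that $x/R\in I_{(m,p)}$ for some $p\ge1$.

The set added to $B$ has at most $|S_i|$ elements. Apply Lemma 1 in the current matroid, and then Lemma 3 to the utilities of the elements of $S_i$:

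$$R'\ \ge\ R-u_i(S_i)\ \ge\ t+(m-2)\,c_p(x,t).$$

In particular $R'>0$. Also $x'\le x$, since contraction creates no new independent set. Lemma 2, for $m-1$ agents and $q=p$, gives

$$R'\ \le\ t'+(m-2)\,c_p(x',t')\ \le\ t'+(m-2)\,c_p(x,t').$$

The map $\tau\mapsto\tau+(m-2)c_p(x,\tau)$ is strictly increasing, so $t\le t'$. □

## 6 Discussion

Lemma 2 is needed only because THRESHOLD recomputes its thresholds. If each agent keeps one fixed threshold, that lemma can be dropped and the guarantee can be raised. For $n\ge2$, define on $I_{(n,p)}$

$$U_n=\min\{f_1,f_2,f_4\},\qquad f_4(x)=\frac{(n-1)x+p-1}{pn-1},$$

and let $U_n=W_n$ elsewhere. Since

$$f_4(x)-f_3(x)=\frac{(n-2)(p-1)}{(pn-1)D}\Big(\frac{x}{z_0}-1\Big),$$

Property 1 gives $U_n\ge W_n$. The inequality is strict on $(z_0,z_1)$ when $n\ge3$ and $p\ge2$, because $f_3<f_2\le f_1$ there.

**Proposition 1** *In the model of Section 4 with $n\ge2$, one can compute in polynomial time a base containing disjoint sets $B_1,\dots,B_n$ with $u_i(B_i)\ge U_n(\alpha_i)\,u_i(B_i^*)$ for all $i\in N$.*

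**Proof.** Fix an agent. Let $a_1\ge\dots\ge a_r$ be the utilities in her greedy base, and let $t$ be her target. We first find $n$ consecutive blocks of this list, each of sum at least $t$. If $t=0$, take empty blocks. Otherwise scale the total to 1 and let $x=a_1\in I_{(n,p)}$.

From the left, repeatedly cut off a shortest block of sum at least $t$. Suppose that this stops after at most $n-1$ blocks, leaving a remainder of sum less than $t$.

- Assume that the first block has at most $p$ terms. Every block with at most $p$ terms has sum at most $px$. Every longer block ends with a term below $t/p$, so its sum is below $\frac{p+1}{p}t$. Hence $1<px+(n-2)c_p(x,t)+t$. This contradicts (1) or (2), which only express $t\le f_1(x)$ and $t\le f_2(x)$.
- Otherwise the last term $y$ of the first block satisfies $(p-1)y<t-x$, as in (4). Every block has sum below $t+y$, so $1<nt+(n-1)y$. Together these give $p-1<(p-1)nt+(n-1)(t-x)$, which contradicts $t\le f_4(x)$.

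So every agent has her $n$ blocks. For $j=1,\dots,n$, choose among the agents not yet chosen one whose $j$-th block ends first, and give her the positions of that block. This block lies after her own $(j-1)$-th block, which ends no earlier than the block given out at the previous step. Thus no position is given twice.

Finally, build a base in $r$ steps. Before step $\ell$ the current set has $\ell-1$ elements. By augmentation, the owner $i$ of position $\ell$ can add one of the first $\ell$ elements of her greedy base. It is worth at least her $a_\ell$, and we put it in $B_i$. If the position has no owner, add any element that preserves independence. Each $B_i$ is then worth at least the sum of the block given to agent $i$. □

We do not claim that $U_n$ is optimal. Indeed $U_2=W_2$, and [Li *et al.*, 2024] show that $W_2$ is not tight everywhere. To our knowledge, the best guarantee in terms of $n$ and $\alpha_i$ remains unknown for $n\ge3$.
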